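# RW-LoRA on Finite Local Data: Mixing-Free Rates and a Sharp Overfitting Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-walk LoRA, one token carrying two low-rank factors is trained by every node it visits. If the nodes store finite i.i.d. datasets, the token keeps returning to data it has already used. We ask what these returns cost, and whether the factorization makes them costlier. For smooth convex losses and bounded factors, we answer both questions up to logarithms, uniformly over dimensions and initializations. Let $n$ be the number of steps divided by the largest number of uses of one sample. With the best constant stepsize, the worst-case squared population gradient of a rank-$r$ token has order $(r/n)^{1/3}$, and the guarantee involves no mixing time. At fixed rank, the token can overfit completely once its total stepsize reaches $n^{2/5}$, and not before. Full fine-tuning along the same walk is safe up to order $n$.

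## I. Introduction

Low-rank adaptation (LoRA) [2] fine-tunes a weight matrix through two thin factors, which are cheap to transmit. Chen et al. [1] exploit this in RW-LoRA, where a single pair of factors follows a random walk and is updated wherever it lands. They state a stationarity bound of order $\tau_{\rm mix}/\sqrt T$ for $T\ge\tau_{\rm mix}^2$. The usual bound is $\sqrt{\tau_{\rm mix}/T}$, and they attribute the difference to the factorization.

Their model has i.i.d. data across nodes. If every visit produced a fresh sample, the graph would then be irrelevant. In their experiments, however, a finite training set is divided among the nodes, so the graph determines how often each sample is reused. On a long ring, $T$ hops reach only about $\sqrt T$ nodes.

This raises a question. *How much reuse can a LoRA token tolerate, and does it tolerate less than an unfactorized model?* To isolate the effect of the factorization, we take losses that are convex in the weight matrix. All non-convexity then comes from the product of the factors.

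Our contributions are the following.

(i) We bound the population gradient of RW-LoRA for every data-independent order of visits (Theorem 1). The bound contains neither a mixing time nor a layer dimension.

(ii) We show that the resulting rate and overfitting threshold are sharp up to logarithms, and that no polynomial dimension-free rate survives without convexity (Theorem 2).

(iii) We separate LoRA from full fine-tuning. On long rings, the largest safe stepsize is about $T^{-4/5}$ for RW-LoRA and at least about $T^{-1/2}$ for full fine-tuning (Section VI).

## II. System Model

A token moves on a graph with $N$ nodes according to an irreducible transition matrix $P$ with uniform stationary distribution. We write $t_{\rm hit}$ for the largest expected hitting time.

Samples $\xi_1,\xi_2,\dots$ are drawn i.i.d. from a distribution $\mathcal D$ once, before training, and each is stored at one node. The objective is the population loss
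$$f(W)=\mathbb E_{\xi\sim\mathcal D}F(W;\xi),\qquad W\in\mathbb R^{d_1\times d_2}.$$

**Definition 1** (Schedule and effective sample size). A schedule gives sample $i$ a weight $w_{t,i}\ge0$ at step $t\in\{0,\dots,T-1\}$, with $\sum_iw_{t,i}=1$. It is independent of the sample values. Put
$$\ell_i=\sum_tw_{t,i},\qquad \ell=\max_i\ell_i,\qquad n=T/\ell .$$

A walk and its mini-batch choices form a schedule. With $K$ local steps per visit, $n$ is at least the number of hops divided by the largest number of visits to one node. For full-batch gradient descent, $n$ is the sample size.

## III. Preliminaries on LoRA

### A. Low-Rank Adaptation

For $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$, write
$$V=\begin{pmatrix}B\\A^\top\end{pmatrix},\qquad W(V)=W_0+BA,\qquad \mathcal H(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$
Let $J(V)=f(W(V))$ and $J_i(V)=F(W(V);\xi_i)$. We use the Frobenius norm $\|\cdot\|$ and the smaller norm $|V|=(\|A\|_{\rm op}^2+\|B\|_{\rm op}^2)^{1/2}$. Direct computation gives
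$$\nabla J_i(V)=\mathcal H\big(\nabla F(W(V);\xi_i)\big)V,\qquad \|\mathcal H(G)V\|\le\|G\|\,|V|,\tag{1}$$
$$\langle G,W(U)-W(U')\rangle=\Big\langle \mathcal H(G)\tfrac{U+U'}2,\;U-U'\Big\rangle.\tag{2}$$

### B. Generalization of LoRA-based Fine-Tuning

The convergence results in [4], [5] use exact gradients or fresh samples. The closest work to ours is by Shou and Lei [3], who study LoRA-SGD with uniform sampling from $n$ stored examples. Without convexity, they bound the squared population gradient by $\widetilde O(r^{3/2}\sqrt{(d_1+d_2)/n})$, and by $\widetilde O(r(d_1+d_2)/n)$ under a sublevel-set condition. Both bounds need more samples than trainable parameters. The token in [1] has about $3\times10^5$ parameters.

Jang et al. [6] prove generalization of regularized minimizers for linearized networks. For the iterates themselves, the stability argument of [7] gives a bound exponential in the total stepsize, because $J_i$ is not convex. The dimension-free stability bounds for non-convex SGD in [8] are informative only for less than one pass.

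### C. Token-based Random-Walk Learning

For arbitrary local objectives, random-walk SGD has rate $\widetilde O(\sqrt{\tau_{\rm mix}/T})$ [9]. This concerns the loss held by the nodes and gives no guarantee before the walk mixes. Wang et al. [10] bound the population risk of Markov chain SGD for objectives that are convex in the trained variables. Their optimization term depends on the spectral gap.

## IV. The RW-LoRA Algorithm on Stored Data

We analyze the gradient update of [1] without modification. Counting each local step separately, it reads
$$V_{t+1}=V_t-\eta\sum_iw_{t,i}\nabla J_i(V_t).\tag{3}$$
The initialization $V_0$ is arbitrary and fixed. A random one, such as $B=0$ with Gaussian $A$, is covered by conditioning. Throughout, $T\ge3$,
$$S=\eta T,\qquad \Lambda=\log T,$$
and tildes on $O,\Omega,\Theta$ hide powers of $\Lambda$.

Fix $R>0$. Let $T_R$ be the smaller of $T$ and the first $t$ with $|V_t|>R$, and define
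$$\mathcal E=\frac1T\,\mathbb E\sum_{t<T_R}\|\nabla J(V_t)\|^2 .$$
Under the bounded-factor assumption of [1], we have $T_R=T$, and $\mathcal E$ is the stationarity measure used there.

## V. Theoretical Results

We state the results first and the assumptions after them. Proofs are in the appendices.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\eta\le1/(17(LR^2+c))$. For every schedule,*
$$\mathcal E\le C\left(\frac1S+\frac{rS^2\Lambda}{n}+\frac{rS^5\Lambda^2}{n^2}\right),\tag{4}$$
*where $C$ depends only on $L,c,R,\Delta$.*

**Theorem 2.** *There are absolute constants $L,c,R,\Delta,C$ with the following property. Let each node store one sample, and let $K=1$, $r\ge2$, $N\ge C$, $T\ge Ct_{\rm hit}\log N$ and $\eta\le1/C$. Each statement below holds for some dimension, loss, distribution and initialization.*

*(a) Assumptions 1–4 hold and $\mathcal E\ge C^{-1}\min\{1,1/S\}$.*

*(b) If $S\ge C\Lambda^4$, Assumptions 1–4 hold and $\mathcal E\ge C^{-1}\min\{1,rS^2/(N\Lambda^2)\}$.*

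*(c) If $S\ge C\Lambda^4$ and $rS^5\ge CN^2\Lambda^4$, Assumptions 1–4 hold and $\mathcal E\ge1/C$.*

*(d) If $S\ge C\Lambda^4$, Assumptions 1–3 hold and $\mathcal E\ge1/C$.*

In this setting, $N/2\le n\le N$ with probability at least $1-1/N$ (Lemma 4). The theorems therefore match in two respects.

First, for $r\le n$, the best worst-case error is $\widetilde\Theta((r/n)^{1/3})$. It is attained at $S=(n/r)^{1/3}$.

Second, up to logarithms, the threshold for overfitting is
$$S^*=\min\{(n^2/r)^{1/5},\,(n/r)^{1/2}\}.$$
The error is small for $1\ll S\ll S^*$ and can be a constant for $S\gg S^*$. We claim sharpness of the last term of (4) only at this threshold.

For comparison, the standard stability argument [7] gives the following.

**Proposition 1.** *Let Assumptions 1–4 hold and $\eta\le1/L$. If each step uses one sample, SGD on $W$ itself satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W^{(t)})\|^2\le\Delta/S+9Lc^2S/n$.*

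Thus, for $n^{2/5}\ll S\ll n$, full fine-tuning converges on the very instance on which RW-LoRA has constant error.

The exponent $2/5$ has an informal explanation. All negative curvature comes from $\mathcal H(\nabla F)$, whose Frobenius norm is bounded. The token can therefore amplify only about $rS^2$ bits by time $S$. The hard instance spends them on a hash of the training set. Sets with equal hashes differ in about $rS^2$ samples, so their iterates drift a distance $\delta\approx\sqrt r\,S^2/n$ apart. A quartic term can enlarge this distance to a constant in time $\delta^{-2}$, which is below $S$ when $rS^5>n^2$.

**Assumption 1** (Smoothness). Every $F(\cdot;\xi)$ is $L$-smooth.

**Assumption 2** (Bounded gradient). $\|\nabla F(W;\xi)\|\le c$ for all $W$ and $\xi$.

These are samplewise versions of assumptions in [1].

**Assumption 3** (Initial gap). $J(V_0)-\inf f\le\Delta$.

**Assumption 4** (Convexity in the weights). Every $F(\cdot;\xi)$ is convex.

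Assumption 4 is not made in [1]. It holds, for example, for cross-entropy with an adapted output layer or a linearized network [6]. Theorem 2(d) shows that it cannot simply be dropped.

## VI. Ring and Complete Graphs

On regular graphs, the Metropolis–Hastings walk of [1] is the simple random walk.

**Corollary 1.** *Let Assumptions 1–4 hold. Consider the simple random walk on any connected regular graph, with $K=1$ and $T$ large. Put $n_0=\min\{\sqrt T,N\}$ and $\eta=(n_0/r)^{1/3}/T$. Then*
$$\mathcal E=\widetilde O\big(r^{1/3}(T^{-1/6}+N^{-1/3})\big).$$

This bound decays long before a ring mixes. Once $T\ge N^2$, the ring and the complete graph have the same effective sample size up to logarithms.

The ring with $N=\lceil\sqrt T/\log T\rceil$ satisfies the hypotheses of Theorem 2 for large $T$, since $t_{\rm hit}\le N^2$. The table gives the worst case over rings at least this large. It assumes one sample per node and fixed $r\ge2$, and omits logarithms.

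| Method and loss | Error at the best stepsize | Largest safe stepsize |
|---|---|---|
| Full fine-tuning, convex | at most $T^{-1/4}$ | at least $T^{-1/2}$ |
| RW-LoRA, convex | $T^{-1/6}$ | $T^{-4/5}$ |
| RW-LoRA, non-convex | no polynomial decay | at most $T^{-1}$ |

## VII. Conclusion

With i.i.d. stored data, RW-LoRA is governed by revisits, and the factorization makes them polynomially more costly in the worst case. The lower bounds concern update (3). A token that skips used samples runs one-pass SGD and avoids them.

Our hard instances use very large dimensions and a deterministic balanced initialization. Theorem 1 covers the zero–Gaussian initialization of [1], but whether that initialization has a better worst case remains open.

## Appendix A. Proof of Theorem 1

We first build a shadow token that follows the true one while learning little about a held-out set. We then decompose the gradient error, and finally telescope.

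The argument draws on information-theoretic change of measure [11], random held-out subsets [12], noise added only in the analysis [13], coupling by a control hidden in noise [14], and virtual iterates [15]. The step specific to LoRA is the shadow update (7). It computes the convex gradient from the shadow but multiplies it by a noisy copy of the true factors.

Put $M=LR^2+c$. Replace $V$ by $V/R$, $J_i$ by $J_i/(MR^2)$, and $\eta$ by $M\eta$. We may then assume $R=1$, $L,c\le1$ and $\eta\le1/17$. By (1) and (2), on $\{|V|\le\varrho\}$ the gradients $\nabla J_i$ and $\nabla J$ have norm at most $\varrho$ and are $(1+\varrho^2)$-Lipschitz.

For a small absolute constant $c_0$, put
$$\delta=S^{-1/2},\qquad p=\min\Big\{\frac12,\frac{c_0n}{S^3\Lambda}\Big\}.$$
It suffices to prove, with an absolute constant $C$,
$$\mathcal E\le C\Big(\frac{1+\Delta}S+\frac{rS^2\Lambda}{pn}\Big).\tag{5}$$
Since $\mathcal E\le1$, we may assume $S\ge1$ and $p\ge6S\Lambda/n$. Note that $\eta\ell=S/n$.

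### A. Useful lemmas

Let $I$ contain each sample index independently with probability $p$. Define
$$\theta_i=\frac{\mathbf 1\{i\notin I\}}{1-p},\qquad G_t(U)=\sum_iw_{t,i}\theta_i\nabla F(W(U);\xi_i),\qquad \Psi_t(U)=U-\eta\,\mathcal H(G_t(U))V_t.$$
Here $G_t(U)$ is the gradient at $W(U)$ of a convex, 2-smooth, 2-Lipschitz function.

**Lemma 1.** *For $t<T_R$, the map $\Psi_t$ is $(1+1/T)$-Lipschitz on $\{U:\|U-V_t\|\le\delta\}$.*

*Proof.* Let $D=U-U'$ and $G=G_t(U)-G_t(U')$. Cocoercivity and (2) give $\langle\mathcal H(G)\frac{U+U'}2,D\rangle\ge\|G\|^2/2$. The midpoint is within $\delta$ of $V_t$, so (1) yields
$$\|D-\eta\mathcal H(G)V_t\|^2\le\|D\|^2-\eta\|G\|^2+2\eta\delta\|G\|\|D\|+\eta^2\|G\|^2\le(1+2\eta\delta^2)\|D\|^2 .$$
Finally, $\eta\delta^2=1/T$. ∎

Let $X_0=V_0$. For $t<T_R$, let $X_{t+1}$ be the projection of $\Psi_t(X_t)$ onto the Frobenius ball of radius $\delta$ around $V_{t+1}$.

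**Lemma 2.** *Fix the samples. With probability at least $1-1/T$ over $I$, we have $\|X_t-V_t\|\le\delta/2$ for all $t\le T_R$.*

*Proof.* The path $(V_t)$ does not depend on $I$. Changing whether $i\in I$ changes $\Psi_t$ pointwise by at most $2\eta w_{t,i}$. Projections are nonexpansive, so by Lemma 1 it changes $X_t$ and $\Psi_t(X_t)$ by at most $6\eta\ell_i$.

Put $Z_t=\Psi_t(X_t)-\Psi_t(V_t)$ and $\varepsilon_t=\sum_iw_{t,i}(\theta_i-1)\nabla J_i(V_t)$. Then
$$\|X_{t+1}-V_{t+1}\|\le\|Z_t-\eta\varepsilon_t\|.$$
For any function $\varphi$ of $I$,
$$\mathbb E[(\theta_i-1)\varphi(I)]=p\,\mathbb E[\varphi(I\setminus\{i\})-\varphi(I\cup\{i\})].$$
One membership changes $Z_t$ by at most $8\eta\ell$, so $|\mathbb E\langle Z_t,\varepsilon_t\rangle|\le8p\eta\ell$. Also $\mathbb E\|\varepsilon_t\|^2\le2p\sum_iw_{t,i}^2\le2p\ell$. Therefore
$$\mathbb E\|X_{t+1}-V_{t+1}\|^2\le(1+1/T)^2\,\mathbb E\|X_t-V_t\|^2+18p\eta^2\ell,\tag{6}$$
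and $\mathbb E\|X_t-V_t\|^2\le CpS^2/n$.

Reveal the memberships one at a time. The Doob martingale of $\|X_t-V_t\|$ has increments at most $6S/n$ and total conditional variance at most $36p\eta^2\sum_i\ell_i^2\le36pS^2/n$. By Freedman's inequality, with probability at least $1-T^{-2}$,
$$\|X_t-V_t\|\le C\big(\sqrt{pS^2\Lambda/n}+S\Lambda/n\big)\le2C\sqrt{c_0}\,\delta .$$
The last step uses $S\Lambda/n\le p$. Choose $c_0$ small and take a union bound over $t$. ∎

Let $\zeta_t$ be independent standard Gaussian matrices, and put $\sigma^2=c_0\delta^2/(r\eta^2T\Lambda)$. The shadow token is
$$U_0=V_0,\qquad U_{t+1}=U_t-\eta\,\mathcal H(G_t(U_t))\,Y_t.\tag{7}$$
Here $Y_t=V_t+\sigma\zeta_t$ for $t<T'$, and $Y_t=U_t+\sigma\zeta_t$ afterwards. The time $T'$ is the smaller of $T_R$ and the first $t$ with $\|U_t-V_t\|>\delta$. The path $U$ is a function of $I$, the samples outside $I$, and $Y=(Y_t)_{t<T}$.

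**Lemma 3.** *With probability at least $1-2/T$, we have $\|U_t-V_t\|\le\delta$ for all $t\le T_R$.*

*Moreover, fix $I$ and the samples outside $I$, and let $\mathbb P$ be the law of $(\xi_I,Y)$. There is a product law $\mathbb Q$, with the same marginal for $\xi_I$, such that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le rS^2\Lambda/(2c_0)$.*

*Proof.* Under $\mathbb Q$, use $Y_t=U_t+\sigma\zeta_t$ at every step. The two conditional means of $Y_t$ differ by at most $\delta$. The chain rule gives $\mathrm{KL}\le T\delta^2/(2\sigma^2)$, which is the stated bound.

For the first claim, fix the samples and a set $I$ in the event of Lemma 2. No projection is then active. Put $D_t=(1+1/T)^{-t}(U_t-X_t)$. For $t<T'$, Lemma 1 gives $D_{t+1}=x+g$, where $x$ is determined by the past and $\|x\|\le\|D_t\|$. Conditionally, $g$ is a centered Gaussian with
$$\mathbb E\|g\|^2\le\eta^2\sigma^2r\|\mathcal H(G_t(U_t))\|^2\le8r\eta^2\sigma^2=:v .$$
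Diagonalizing its covariance shows that, for $a>2v$,
$$\mathbb E\,e^{\|x+g\|^2/a}\le(1-2v/a)^{-1/2}e^{\|x\|^2/(a-2v)} .$$
With $a_t=2v(T+t)$, the process $a_t^{-1/2}e^{\|D_t\|^2/a_t}$ stopped at $T'$ is thus a nonnegative supermartingale. Its maximal inequality gives
$$\Pr\Big(\max_{t\le T'}\|U_t-X_t\|\ge\delta/2\Big)\le\sqrt2\exp\Big(-\frac{\delta^2}{16e^2vT}\Big)\le\frac1T$$
for small $c_0$. Outside this event, $\|U_t-V_t\|<\delta$ for all $t\le T'$, so $T'=T_R$. ∎

### B. Decomposition of the gradient error

For $s<t$, put $k_{ts}=\eta(1-\eta)^{t-1-s}$, and let $\kappa_{t,i}=\sum_{s<t}k_{ts}w_{s,i}$. Then
$$\kappa_{t,i}\le S/n,\qquad\sum_i\kappa_{t,i}\le1,\qquad\sum_t\kappa_{t,i}\le\ell .$$
Call $I$ *good* if $\sum_{i\in I}\kappa_{t,i}\le2p$ for all $t<T$. By the Chernoff bound, this fails with probability at most $Te^{-pn/(3S)}\le1/T$.

For any path $U$, define
$$e_{t,i}(U)=\sum_{s<t}k_{ts}w_{s,i}\big(\nabla J(U_s)-\nabla J_i(U_s)\big)\mathbf 1\{|U_s|\le2\}.$$
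Its norm is at most $4\kappa_{t,i}$. Put $e_t=\sum_ie_{t,i}(V)$, so that $\|e_t\|\le2$ for $t\le T_R$. We split
$$e_t=\sum_i\Big(1-\frac{\mathbf 1\{i\in I\}}p\Big)e_{t,i}(V)+\frac1p\sum_{i\in I}\big(e_{t,i}(V)-e_{t,i}(U)\big)+\frac1p\sum_{i\in I}e_{t,i}(U).\tag{8}$$

The first term has mean square at most $16S/(pn)$, because $I$ is independent of the samples. For good $I$, on the event of Lemma 3, the second term has norm at most $20\delta$ for $t\le T_R$.

For the third term, fix a good $I$ and the samples outside it. Put
$$\Xi^2=\sum_{t<T}\Big\|\sum_{i\in I}e_{t,i}(U)\Big\|^2 .$$
Under $\mathbb Q$ and given $Y$, the summands for different $i$ are independent and centered. Hence $\mathbb E\,\Xi^2\le16\sum_t\sum_{i\in I}\kappa_{t,i}^2\le32p\ell S$.

Write $\Xi=\sum_t\langle b_t,\sum_{i\in I}e_{t,i}(U)\rangle$ with $\sum_t\|b_t\|^2=1$. Replacing $\xi_i$ lowers $\Xi$ by at most $8\sum_t\kappa_{t,i}\|b_t\|$. By Cauchy–Schwarz, the squares of these amounts sum to at most
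$$64\,\ell\sum_t\|b_t\|^2\sum_{i\in I}\kappa_{t,i}\le128p\ell .$$
For a function of independent variables whose squared largest one-coordinate decreases always sum to at most $v$, the probability of exceeding its mean by $x$ is at most $e^{-x^2/(2v)}$ [18, Theorem 6.7]. It follows that
$$\log\mathbb E_{\mathbb Q}\exp\big(\Xi^2/(1024p\ell)\big)\le1+S .$$
The Donsker–Varadhan inequality and Lemma 3 now give $\mathbb E_{\mathbb P}\,\Xi^2\le Cp\ell\,rS^2\Lambda$.

The exceptional events have total probability at most $3/T\le3/S$. Combining the three terms of (8), we obtain
$$\frac1T\,\mathbb E\sum_{t<T_R}\|e_t\|^2\le C\Big(\frac1S+\frac{rS^2\Lambda}{pn}\Big).\tag{9}$$

### C. Telescoping

Put $\bar V_t=V_t-e_t$. For $t<T_R$, the definitions give
$$\bar V_{t+1}=\bar V_t-\eta\big(\nabla J(V_t)-e_t\big).$$
These points lie in $\{|V|\le4\}$, where $J$ is 17-smooth. The update direction is within $18\|e_t\|$ of $\nabla J(\bar V_t)$. By the descent lemma,
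$$J(\bar V_{t+1})\le J(\bar V_t)-\frac\eta2\|\nabla J(\bar V_t)\|^2+162\,\eta\|e_t\|^2 .$$
Sum over $t<T_R$ and use $\|\nabla J(V_t)\|\le\|\nabla J(\bar V_t)\|+17\|e_t\|$. Together with (9), this proves (5). ∎

## Appendix B. Proof of Theorem 2

Notation is local to this appendix. Let $\mathrm{hub}(x)=\|x\|^2/2$ for $\|x\|\le2$, and $2\|x\|-2$ otherwise. Both $\mathrm{hub}(x)$ and $\mathrm{hub}(x_+)$ are convex, 1-smooth and 2-Lipschitz. For scalars, let $\mathrm{lin}(x)=\mathrm{hub}(4-x)/2$, which equals $3-x$ for $x\le2$. We take $W_0=0$.

For part (a), use $F=\mathrm{hub}(W_{11}-1)$ and start from $A=B^\top$ with the single nonzero entry $B_{11}=1/2$. For $t\le1/(4\eta)$, this entry stays in $[1/2,3/4]$ and $\|\nabla J\|\ge0.3$. This proves (a).

In the other parts, the token records its training set and then moves along a coordinate that these samples penalize too little. Such coordinates go back to [16], and encoding the samples in the iterate is used in [17]. For smooth convex losses, stability prevents unfactorized SGD from doing this quickly. Here the factorization supplies the amplification.

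### A. Useful lemmas

Call the walk *balanced* if every node is visited at least $T/(40N)$ times in the first $T/20$ steps, and at most $2T/N$ times in all.

**Lemma 4.** *The walk is balanced with probability at least $1-1/N$.*

*Proof.* Put $t_*=1+t_{\rm hit}$. The return time $\varrho$ to a node has mean $N\le t_*$. The Markov property gives $\mathbb E(\varrho-t)_+\le t_*\Pr(\varrho>t)$, and integration gives $\mathbb E\varrho^j\le j!\,Nt_*^{j-1}$.

By Bernstein's inequality, a sum of $j$ return times is within $jN/4$ of $jN$, except with probability $2e^{-\Omega(jN/t_*)}$. The first visit occurs by step $T/100$, except with probability $2e^{-\Omega(T/t_*)}$. Take $j=\lceil T/(40N)\rceil$ and $j=\lfloor2T/N\rfloor$, and sum over the nodes. ∎

For finitely many affine functions $a_j$ whose slopes $G_j$ have a common norm $g_0$, define
$$\mathrm{Sel}_a(W)=\min_{W'}\Big\{\max\big(0,\max_ja_j(W')\big)+\frac S2\|W-W'\|^2\Big\}.$$
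This Moreau envelope is nonnegative, convex, $S$-smooth and $g_0$-Lipschitz.

**Lemma 5.** *If all $a_j(W)\le0$, then $\nabla\mathrm{Sel}_a(W)=0$. If $a_i(W)-a_j(W)\ge\|G_i-G_j\|^2/(2S)$ for all $j$, then $\nabla\mathrm{Sel}_a(W)=\vartheta G_i$, where $\vartheta=\min\{1,Sa_i(W)_+/g_0^2\}$.*

*Proof.* In the first case $W$ is a minimizer. In the second, we may assume $a_i(W)>0$. Put $W'=W-\vartheta G_i/S$. Since $\langle G_i-G_j,G_i\rangle=\|G_i-G_j\|^2/2$, the function $a_i$ is still largest at $W'$. Also $a_i(W')\ge0$, with equality if $\vartheta<1$. So $\vartheta G_i$ is a subgradient of the maximum at $W'$, and $W'$ is the proximal point. ∎

**Lemma 6.** *Let $k\ge4$ and $q=\min\{k,r'\}$. There are at least $e^{kr'/200}$ matrices $M_h\in\mathbb R^{k\times r'}$, each with all $q$ singular values equal to one, such that $\langle M_h,M_{h'}\rangle\le q/2$ for $h\ne h'$.*

*Proof.* On $SO(d)$ with Haar measure, a 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-(d-2)x^2/24}$ [19, Theorem 5.17]. Let $M$ be the $k\times r'$ corner of a Haar matrix with $d=\max\{k,r'\}$. Then $\Pr(\langle M_h,M\rangle>q/2)\le e^{-kr'/200}$ for each $M_h$. Choose the matrices greedily. ∎

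### B. Construction for parts (b) and (c)

Choose a small constant $\epsilon$, then a large constant $C_1$, and finally $C$. Put $\lambda=C_1\Lambda$, $r'=r-1$, and
$$k=\lfloor S^2/\lambda^2\rfloor,\qquad q=\min\{k,r'\},\qquad H=\min\{N,\lfloor kr'/200\rfloor\},$$
$$\rho=\epsilon\min\{1,S/\sqrt N\},\qquad\alpha=\epsilon^2\rho^2/N .$$
Let $\mathcal D$ be uniform on a set $\mathcal Z$ of size $2HN^3$. The samples are distinct except with probability at most $1/(4N)$.

Every $N$-element set $\omega\subset\mathcal Z$ receives a hash $h(\omega)$, which indexes a matrix of Lemma 6, and a label $\chi(\omega)$. Every label has a test $\phi_\chi:\mathcal Z\to\{0,1\}$. We also choose parameters $\iota,\delta,\beta$ and set $\nu=\epsilon S\delta^2$.

*Part (b).* Split $\mathcal Z$ into $H$ pairs of equal cells. For each pair, the hash records which cell contains fewer samples, with a fixed rule for ties. Let $\chi=h$, and let $\phi_\chi$ indicate the union of the recorded cells. Set $\iota=0$, $\delta=\epsilon$ and $\beta=\epsilon\nu$.

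*Part (c).* Put $D=kr'/(1400\log N)$. At most $(1+N|\mathcal Z|)^D\le e^{kr'/200}$ sets $\omega'$ satisfy $|\omega\setminus\omega'|\le D$. Greedy coloring therefore gives a hash under which distinct sets with equal hashes have $|\omega\setminus\omega'|>D$. Let $\chi(\omega)=\omega$ and $\phi_\omega(z)=\mathbf 1\{z\notin\omega\}$. Set $\iota=1$, $\delta^2=\lambda/(\epsilon S)$ and $\beta=S$. Then
$$\epsilon\rho^2D/(60N)\ge2\delta^2.\tag{10}$$
This follows from $rS^5\ge CN^2\Lambda^4$ when $S^2\le N$, and from $S\ge C\Lambda^4$ otherwise.

In both parts, $2/S\le\delta^2\le\epsilon^2$, $\lambda\le\nu\le S$ and $\epsilon^4S\le\beta\le S$.

We start with $A=B^\top$. The first column of $B$ has entries $o$, $s$, $(m_z)_{z\in\mathcal Z}$ and $(y_\chi)_\chi$. The other $r'$ columns occupy separate rows and consist of blocks $Q\in\mathbb R^{r'\times r'}$ and $u\in\mathbb R^{k\times r'}$. Initially $o=1$, $Q=I$, $s=e^{-\nu/2}\delta/S$, and all other entries vanish.

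Products such as $om_z$, $sy_\chi$ and $uQ^\top$ are entries or blocks of $W=BB^\top$. We read them as *linear functions of $W$*, averaging off-diagonal entries with their transposes. Define the affine functions
$$\mu_\omega=\frac1{\rho\sqrt N}\sum_{z\in\omega}om_z,\qquad\gamma_\omega=q^{-3/4}\langle M_{h(\omega)},uQ^\top\rangle,$$
$$a_\omega=\epsilon\rho^2\big(\mu_\omega-\tfrac1{10}\big)-\alpha\gamma_\omega,\qquad b_\omega=\epsilon\big(\gamma_\omega-\tfrac12+\iota\rho^2\mu_\omega\big)+\tfrac12y_{\chi(\omega)}^2-\delta\,oy_{\chi(\omega)} .$$
The slopes of the $a_\omega$ have a common norm at most $\sqrt2\epsilon\rho$. Those of the $b_\omega$ have a common norm at most 1.

The loss is $F=2\Phi/S$, where
$$\begin{aligned}\Phi(W;z)={}&\rho\sqrt N\,\mathrm{lin}(om_z)+\mathrm{Sel}_a(W)+\mathrm{Sel}_b(W)\\&+\frac\lambda2\Big[\sqrt q\,\mathrm{hub}(uu^\top)+\sqrt k\,\mathrm{lin}\big(\mathrm{tr}(uu^\top)/\sqrt k\big)\Big]\\&+\frac\nu2\,\mathrm{hub}(s^2-1)+S\,\mathrm{hub}\Big(\big((sy_\chi-y_\chi^2)_+\big)_\chi\Big)\\&+\frac\beta2\,\mathrm{hub}\Big(\big(\phi_\chi(z)(y_\chi^2-\tfrac14)_+\big)_\chi\Big).\end{aligned}$$
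The first line records the samples and seeds the hash and the label. The second amplifies the hash, the third amplifies the label, and the fourth applies the test.

Since $\rho\sqrt N\le S$ and $\lambda\sqrt k\le S$, every term is nonnegative, convex, $O(S)$-smooth, $O(S)$-Lipschitz and initially $O(S)$. Assumptions 1–4 hold with absolute constants.

### C. The trajectory

At symmetric $W$, the gradient of $\Phi$ is symmetric and block diagonal. So $A=B^\top$ and the block pattern persist, and (3) becomes
$$B\leftarrow B-T^{-1}\nabla_B\Phi(BB^\top;z_t),$$
where $z_t$ is the current sample. We measure time in units of $T$ steps. A dot denotes $T$ times a one-step increment.

Suppose that the walk is balanced and the samples form a set $\omega$ of size $N$. Write $M=M_{h(\omega)}$, $y=y_{\chi(\omega)}$ and $\phi=\phi_{\chi(\omega)}$. We prove the following by induction on the steps.

- All $m_z$ with $z\notin\omega$, and all $y_\chi$ other than $y$, vanish.
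- For scalars $x$ and $o'$, we have $u=xq^{-1/4}M$ and $Q=I+(o'-1)M^\top M$.
- We have $o,o'\in[0.99,1.01]$, $x,y\in[0,1.1]$, $s\in[0,1]$ and $0\le m_z\le3\rho/\sqrt N$.
- The two selector gradients are $\vartheta_1\nabla a_\omega$ and $\vartheta_2\nabla b_\omega$, with $\vartheta_1,\vartheta_2\in[0,1]$.

Under these hypotheses $\gamma_\omega=xo'$, and differentiation shows that the first two properties persist. With $g(y)=y(y^2-\frac14)_+\le y$, and for $z\in\omega$,
$$\begin{aligned}\dot m_z&=\frac{\rho o}{\sqrt N}\big(N\mathbf 1\{z_t=z\}-\epsilon\vartheta_1-\iota\epsilon\vartheta_2\big),\\ \dot x&=\lambda x(1-x^2)+(\alpha\vartheta_1-\epsilon\vartheta_2)o'/\sqrt q,\\ \dot s&=\nu s(1-s^2)-S(s-y)_+y^2,\\ \dot y&=\vartheta_2(\delta o-y)+S(s-y)_+y(2y-s)-\beta\phi(z_t)g(y).\end{aligned}\tag{11}$$
In both parts, $\beta\phi(z_t)\le\epsilon\nu$. Also $|\dot o|\le3\rho^2+7\epsilon\rho^2+2\delta$ and $|\dot o'|\le3\epsilon$, which gives the bounds on $o$ and $o'$. Balance gives the upper bound on $m_z$, and (11) preserves $s\in[0,1]$. The remaining properties follow in three stages.

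*Stage 1: recording the samples.* Until time $1/20$, every $\mu_{\omega'}$ is below $1/10$, both selectors are inactive, and $x=y=0$. From then on, balance and (11) give $m_z\ge\rho/(50\sqrt N)$ for $z\in\omega$. If $j=|\omega\setminus\omega'|\ge1$, then
$$\mu_\omega-\mu_{\omega'}\ge\frac j{60N},\qquad a_\omega-a_{\omega'}\ge\frac{\epsilon\rho^2j}{60N}-3\alpha\ge\frac{\epsilon\rho^2j}{100N}.\tag{12}$$
The squared distance between the two slopes is at most $2\epsilon^2\rho^2j/N+4\alpha^2$, so Lemma 5 selects $\omega$. From time $1/8$, we have $\mu_\omega\ge0.12$, and hence $\vartheta_1=1$.

*Stage 2: amplifying the hash.* Until $x$ first exceeds $1/4$, all $b_{\omega'}$ are negative and $y=0$. For $x\in[1/4,0.95]$, we have $\dot x\ge\lambda/20$. Steps in $x$ have size $O(\eta)$, so $x$ never returns below $1/4$. Similarly, $\dot x<0$ for $x\ge1.05$, so $x\le1.1$.

Let $x\ge1/4$, and note that $y^2/2-\delta oy\ge-\delta^2$. If $h(\omega')\ne h(\omega)$, Lemma 6 gives
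$$b_\omega-b_{\omega'}\ge\epsilon/10-\delta^2\ge2/S .$$
If the hashes agree in part (b), then $b_{\omega'}$ and $b_\omega$ are the same function. If they agree in part (c) and $\omega'\ne\omega$, then (10) and (12) give $b_\omega-b_{\omega'}\ge\delta^2\ge2/S$. So Lemma 5 selects $\omega$ here too.

After time $1/8$ and while $x\le1/4$, we have $\dot x\ge\lambda x/2+T^{-4}$. Since $\lambda=C_1\Lambda$, it follows that $x\ge0.9$ from time $1/4$ on. Then $b_\omega\ge\epsilon/4$ and $\vartheta_2=1$.

*Stage 3: amplifying the label.* Until time $1/2$, we have $s\le\delta/S$. The middle term of $\dot y$ is then at most $Ss^2\min\{s,y\}$ in absolute value. Hence $0\le y\le1.02\delta$ during this period. Since $0.99(1-e^{-1/4})>0.21$, we have $y\ge\delta/5$ at time $1/2$.

From then on,
$$y\ge\delta/5,\qquad\tfrac34s\le y\le s+2\delta.\tag{13}$$
While (13) holds, one step changes $s$ and $y$ by relative amounts $O(\eta)$. The three inequalities persist for the following reasons.

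- If $y\le\delta/2$, then $\dot y\ge0$.
- If $\frac34s\le y\le\frac78s$, then $\dot y/y\ge S\delta^2/400-1-\epsilon\nu>\nu\ge\dot s/s$.
- We always have $\dot y-\dot s\le2\delta-(y-s)+3S(s-y)_+$.

While $s\le\delta/5$, the second term of $\dot s$ has size at most $s$ before time $1/2$ and vanishes afterwards. So $\dot s\ge0.98\nu s$ in this range. Thus $s$ reaches $\delta/5$ by time $0.6$ and then stays above $\delta/6$.

After that, $\Sigma=s+2y$ lies in $[\frac52s,27s]$. The coupling terms contribute $S(s-y)_+y(3y-2s)\ge0$ to $\dot\Sigma$. Whenever $\Sigma\le2.25$, we therefore have
$$\dot\Sigma\ge\nu s(1-s^2)-(1+\epsilon\nu)\Sigma\ge\nu\Sigma/200 .$$
As $\Sigma\ge1/T$ and $\nu\ge C_1\Lambda$, we get $\Sigma\ge2.2$ from time $3/4$ on. By (13), $y\in[0.66,1.1]$ throughout the last quarter.

This completes the induction. It also shows $|V_t|\le3$, so $T_R=T$ for $R=3$.

### D. The population gradient

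Let $\bar\Phi$ and $\bar\phi$ denote averages over $z\sim\mathcal D$. Then $\|\nabla J\|\ge|\partial_y\bar\Phi|/S$, and
$$\partial_y\bar\Phi=-\dot y+\beta\big(\bar\phi-\phi(z_t)\big)g(y).$$
In the last quarter, $g(y)\ge0.1$ and steps in $y$ have size $O(\eta)$. Comparison with an antiderivative of $1/g$ gives $\sum_t(y_{t+1}-y_t)/g(y_t)=O(1+T\eta^2)$. Averaging over the last quarter,
$$\operatorname{avg}\frac{\partial_y\bar\Phi}{\beta g(y)}=\bar\phi-\operatorname{avg}\phi(z_t)+O\big(\epsilon^{-4}(1/S+\eta)\big).\tag{14}$$
By Jensen's inequality, $\mathcal E$ is at least a constant times the squared expectation of (14), restricted to balanced walks and distinct samples.

In part (c), $\bar\phi\ge1/2$ and $\phi(z_t)=0$. This proves (c).

In part (b), let $Z_j$ be the difference of the sample counts in pair $j$. Then $\mathbb EZ_j^2=N/H$ and $\mathbb EZ_j^4\le4(N/H)^2$. Hölder's inequality gives $\mathbb E|Z_j|\ge\frac12\sqrt{N/H}$. For every fixed walk, exchangeability of the samples yields
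$$\mathbb E\big[\mathbf 1_{\rm distinct}(\bar\phi-\phi(z_t))\big]=\mathbb E\Big[\frac{\mathbf 1_{\rm distinct}}{2N}\sum_j|Z_j|\Big]\ge\frac14\sqrt{\frac HN}-\frac1{8N}\ge\frac18\sqrt{\frac HN}.$$
Here $H/N$ has order $\min\{1,rS^2/(N\Lambda^2)\}$. The error $\eta\le\min\{1/C,S/\sqrt{NT}\}$ in (14) is negligible in comparison. If the error $1/S$ is also negligible, (b) follows. Otherwise $H/N=O(S^{-2})$, and the instance of part (a) proves (b).

For part (d), modify the instance of part (c). Take $r'=1$, leave the other columns zero, and choose $k$ so large that the hash can be injective. Then (10) is not needed. Replace $\sqrt k\,\mathrm{lin}(\mathrm{tr}(uu^\top)/\sqrt k)$ by
$$-\psi\big(\|uQ\|^2,Q^2\big),$$
where $\psi$ is smooth, compactly supported, and equal to $a/b$ for $(a,b)\in[-1,2]\times[\frac12,2]$.

As a function of $W$, this term is bounded, Lipschitz and smooth, with constants independent of $k$. Assumptions 1–3 therefore hold. Near the trajectory it equals $-\|u\|^2$, so (11) and the rest of the proof are unchanged. ∎

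## Appendix C. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Gradient steps on convex $L$-smooth functions are nonexpansive for $\eta\le1/L$. Replacing $\xi_i$ by an independent copy therefore moves every iterate by at most $2c\eta\ell$.

The function $\psi(W,\xi)=\langle\nabla f(W),\nabla f(W)-\nabla F(W;\xi)\rangle$ is $4Lc$-Lipschitz in $W$ and centered for fixed $W$. Hence $\mathbb E\psi(W^{(t)},\xi_i)\le8Lc^2S/n$. The descent lemma gives
$$\mathbb Ef(W^{(t+1)})\le\mathbb Ef(W^{(t)})-\eta\,\mathbb E\|\nabla f(W^{(t)})\|^2+8\eta Lc^2S/n+Lc^2\eta^2/2 .$$
Sum over $t$ and use $\eta\le\eta\ell=S/n$. ∎

*Proof of Corollary 1.* On a connected regular graph, the expected number of visits to the starting node in $t\le N^2$ steps is $O(\sqrt t)$ [20, Chapter 6]. Splitting time into blocks of length $N^2$ gives
$$\Gamma:=\max_v\sum_{t<T}P^t_{vv}=O(\sqrt T+T/N).$$
By Markov's inequality and the strong Markov property, a visited node receives more than $j\lceil2\Gamma\rceil$ visits with conditional probability at most $2^{-j}$. At most $T$ nodes are visited. Thus $n=\Omega(n_0/\log T)$ with probability at least $1-1/T$. Apply Theorem 1 on this event. Its complement contributes $O(1/T)$. ∎
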